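\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\sig}{\sigma}
\newcommand{\D}{\Delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tes}{\hat\theta_N}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title[A visit-frequency threshold under informative visiting]
{On a sharp visit-frequency threshold for the Gaussian mixed-effects IOU model under informative visiting}
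\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Gaussian mixed-effects integrated Ornstein-Uhlenbeck (IOU) model with polynomial time trends and a random intercept. The visit times of each of $N$ individuals may depend, in an unknown but non-anticipating way, on the latent trajectory, the random effects and earlier measurements. They are required to contain an unlabelled Poisson stream of rate $a$. Let $\al_+$ be the largest admissible value of the derivative-tracking parameter. If the follow-up length satisfies $T/\log N\to\infty$ and $T=N^{o(1)}$, the minimax risk is $N^{-\kappa+o(1)}$ with $\kappa=\min\{1/2,(1-\al_+/a)_+\}$, both for the whole parameter and for each fixed effect. In this regime, for $a>2\al_+$, we construct a $\sqrt N$-consistent and asymptotically normal estimator that uses no model for the visits. If $T=o(\log N)$, no polynomial rate is possible for any $a$.
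\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setup and objective}\label{sec:setup}

Imamura, Masuda and Tajima \cite{IMT} established local likelihood asymptotics at rate $\sqrt N$ for the mixed-effects IOU model of \cite{TCS}, with $N$ individuals observed at non-random times. In clinical cohorts, however, patients often come in because of how their disease is going. This paper determines how much of the $\sqrt N$ rate survives when that dependence is left unspecified.

For independent individuals $i=1,\dots,N$, the latent trajectory and the measurements are
\begin{equation}\label{model}
U_i(t)=X_i(t)^\top\beta+Z(t)^\top b_i+W_i(t),\qquad Y_{ij}=U_i(t_{ij})+\ep_{ij}.
\end{equation}
The data are the pairs $(t_{ij},Y_{ij})$ with $t_{ij}\le T$, where $T\ge2$ may depend on $N$. We make the following assumptions.
\begin{itemize}
\item The trends are polynomial. With $\pi(t)=(1,t,\dots,t^d/d!)^\top$ and $d\ge1$, we have $X_i(t)=A_i^\top\pi(t)$ for known, uniformly bounded matrices $A_i$. The smallest eigenvalue of $N^{-1}\sum_iA_i^\top A_i$ is bounded away from zero. This covers time effects, baseline covariates and treatment-by-time interactions.

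\item $Z(t)=(1,t,\dots,t^q/q!)^\top$ with $0\le q\le d$, and $b_i\sim N_{q+1}(0,G)$ with $G$ unstructured.

\item $W_i(t)=\int_0^t\zeta_i(s)ds$, where $d\zeta_i=-\al\zeta_i\,dt+\tau\,dw_i$ and $\zeta_i(0)\sim N(0,\tau^2/(2\al))$ is independent of $b_i$. A small $\al$ means strong derivative tracking. We write $\om=\tau^2/\al^2$.

\item The parameter $\theta=(\beta,G,\al,\tau,\sig^2)$ ranges over
\[
\Theta=\Theta_\beta\times\Theta_G\times[\al_-,\al_+]\times[\tau_-,\tau_+]\times[\sig_-^2,\sig_+^2].
\]
Every factor is compact and convex with non-empty interior, $\Theta_G$ consists of positive definite matrices, and $\al_-,\tau_-,\sig_->0$.
\end{itemize}

For the visits, fix $a>0$ and drop the index $i$. A \emph{visiting scheme} belongs to $\mathcal V(a)$ if there is a filtration $(\F_t)_{t\ge0}$, satisfying the usual conditions, such that:
\begin{itemize}
\item[(V1)] $b$ and $\zeta(0)$ are $\F_0$-measurable, and $w$ is an $(\F_t)$-Wiener process;
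\item[(V2)] $0<t_1<t_2<\cdots\uparrow\infty$ are stopping times, and $\ep_j\sim N(0,\sig^2)$ is $\F_{t_j}$-measurable and independent of $\F_{t_j-}$;
\item[(V3)] the visits include the jump times of an $(\F_t)$-Poisson process $\Pi$ of rate $a$.
\end{itemize}
We call the jumps of $\Pi$ routine visits. The data do not show which visits are routine. The other visits may be triggered by the level or slope of $U$, by its whole past, by $b$, by earlier measurements, or by unobserved frailties. They need not have an intensity. The scheme may differ between individuals and may depend on $\theta$, $N$ and $T$.

For a component $\vartheta$ of $\theta$, or for $\vartheta=\theta$, our object is the minimax risk
\[
\mathcal R_{N,T}(\vartheta)=\inf_{\hat\vartheta}\ \sup_{\theta\in\Theta}\ \sup_{\text{schemes in }\mathcal V(a)}E|\hat\vartheta-\vartheta|.
\]
We show that it is governed by the ratio $a/\al_+$. When $T/\log N\to\infty$ and $T=N^{o(1)}$, its order for $\theta$, for $\al$ and for each fixed effect is, up to a factor $N^{o(1)}$,
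\[
N^{-1/2}\ \text{ if } a\ge2\al_+,\qquad N^{-(1-\al_+/a)}\ \text{ if }\al_+<a<2\al_+,\qquad 1\ \text{ if }a\le\al_+ .
\]
Thus the threshold for the parametric rate is two routine visits per correlation time of the slope.

\subsection{A brief review of the literature}

The asymptotic theory of \cite{IMT}, and its non-Gaussian version \cite{IM}, treat visit times as non-random. The usual approaches to informative visits restrict what the visits may depend on. Likelihood methods \cite{Lip} and inverse-intensity weighting \cite{LSR} allow dependence on the observed past. Joint models \cite{LLY,YSM} allow dependence on shared time-constant latent variables. Other departures are handled by sensitivity analysis \cite{Gao}. See \cite{PL} for a survey, and \cite{AHO} for Gauss-Markov processes under outcome-dependent dropout. For directly observed Markov processes, \cite{DG} treats sampling with a parametrically specified state-dependent intensity. We know of no earlier minimax rates for \eqref{model} under unspecified informative visits.

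Several ingredients of our proofs have predecessors.
\begin{itemize}
\item Martingale structure is used to handle dropout in \cite{DFH}. Estimating functions built from eigenfunctions of a diffusion appear in \cite{KS}.
\item The closest relative of our estimator is the $W$-decorrelation of \cite{DMST}, which builds adapted weights recursively to remove the bias of adaptive sampling in a linear regression with independent errors. For panel data, \cite{Cha} shows that feedback combined with individual-specific slopes can destroy identification; see also \cite{Bon}.
\item Our weights come from the low-gain feedback design of control theory \cite{ZDL}. Thresholds for mean-square stability under random coefficients or random sampling are known from \cite{AKG,Sin}.
\item Logarithmic rates for a Gaussian mean under bounded non-ignorable selection are obtained in \cite{Ma}. Our lower bound constructs a stopping time with a prescribed stopped law, in the spirit of \cite{Rost}.
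\end{itemize}

\section{Minimax asymptotics}

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $N$, $T$, $i$, $\theta$ or the schemes.

\begin{thm}\label{thm}
Assume the setup of Section \ref{sec:setup}.
\begin{enumerate}
\item Let $p\in(1,2]$ satisfy $p\al_+<a$. The estimator $\tes$ of Section \ref{sec:est} satisfies
\[
\sup_{\theta\in\Theta}\ \sup_{\text{\rm schemes in }\mathcal V(a)}E|\tes-\theta|\le C\big(N^{-(1-1/p)}+e^{-cT}\big).
\]

\item Let $a>2\al_+$ and $p=2$. There is a constant $C_0$ such that the following holds whenever $T\ge C_0\log N$, for every interior point $\theta$ of $\Theta$ and all schemes in $\mathcal V(a)$. There are bounded non-random matrices $V_N$ such that, for every vector $u$,
\[
E\exp\big\{\mathrm i\,u^\top\sqrt N(\tes-\theta)\big\}-\exp\big(-u^\top V_Nu/2\big)\to0,
\]
and the sandwich matrix \eqref{sandwich} satisfies $\hat V_N-V_N\to0$ in probability. If $\hat V_N^\circ$ is the block of $\hat V_N$ belonging to $\vartheta=(\beta,\al)$, then
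\[
(\hat V_N^\circ)^{-1/2}\sqrt N(\hat\vartheta_N-\vartheta)\xrightarrow{\mathcal L}N(0,\Id).
\]

\item Let $\vartheta$ be $\al$ or a coordinate of $\beta$, and put $K=T+\log N$. For every $a>0$ there is $N_0$ such that, for $N\ge N_0$ and $T\ge2$,
\[
\mathcal R_{N,T}(\vartheta)\ge K^{-C}\max\Big\{N^{-1/2},\ \big(N\wedge e^{aT}\big)^{-(1-\al_+/a)_+}\Big\}.
\]
This remains true if only schemes with intensity in $[a,a+2/K]$ are allowed.
\end{enumerate}
\end{thm}

Letting $p\uparrow 2\wedge(a/\al_+)$ in (1), and using the boundedness of $\Theta$ when $a\le\al_+$, we obtain the minimax exponent.

\begin{cor}
Let $\vartheta$ be $\theta$, $\al$ or a coordinate of $\beta$. If $T/\log N\to\infty$ and $T=N^{o(1)}$, then
\[
\mathcal R_{N,T}(\vartheta)=N^{-\kappa+o(1)},\qquad \kappa=\min\Big\{\frac12,\Big(1-\frac{\al_+}{a}\Big)_+\Big\}.
\]
If $T=o(\log N)$, then $\mathcal R_{N,T}(\vartheta)=N^{-o(1)}$ for every $a>0$.
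\end{cor}

Some comments precede the proof.

\begin{rem}[Origin of the threshold]
Both $W+\zeta/\al$ and $e^{\al t}\zeta(t)$ are martingales, so optional stopping protects them against informative visits. Neither is observed, and our estimator has to recover their effect from later measurements. Across a gap of length $\D$, the second martingale carries the factor $e^{\al\D}$. For an exponential gap of rate $a$, this factor has a finite mean exactly when $a>\al$, and a finite variance exactly when $a>2\al$. Part (3) shows that no other method avoids these two thresholds.
\end{rem}

\begin{rem}[Bounded follow-up]
For fixed $T$, as in \cite{IMT}, part (3) gives $\mathcal R_{N,T}(\vartheta)\ge(\log N)^{-C}$ for large $N$. An unknown variation of size $2/\log N$ in the visit intensity is enough to cause this. Part (1) shows that, for $a>2\al_+$, follow-up of order $\log N$ restores the rate $\sqrt N$.
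\end{rem}

\begin{rem}[Known covariance parameters]
For a coordinate of $\beta$, the proof of (3) changes no other component of $\theta$. The threshold therefore applies to a treatment effect even when the covariance structure is known.
\end{rem}

\subsection{The estimator}\label{sec:est}

Fix $r>p$ with $r\al_+<a$. The estimator has three tuning constants: a small $\rho>0$, an integer $m\ge1$ and a number $L\ge1$. They are fixed in Lemmas \ref{lem:stab} and \ref{lem:ident} and do not depend on $N$ or $T$. We describe the contribution of one individual.

\subsubsection*{Thinning}
Let $s_0=0$, let $s_{j+1}$ be the first visit strictly after $s_j+1$, and put $\D_j=s_{j+1}-s_j>1$. Given $\F_{s_j}$, condition (V3) bounds $\D_j-1$ by an exponential variable of rate $a$. Hence
\begin{equation}\label{gap}
E[e^{u\D_j}\mid\F_{s_j}]\le e^u a/(a-u),\qquad 0<u<a.
\end{equation}
Write $Y_{(j)}$ and $\ep_{(j)}$ for the measurement and its error at $s_j$. The event $\{s_j=t_l\}$ lies in $\F_{t_l-}$, and $\F_{s_j-}$ and $\F_{t_l-}$ agree on it. So $\ep_{(j)}$ is $N(0,\sig^2)$ and independent of $\F_{s_j-}$.

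\subsubsection*{Weights}
Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$. Define $J$ by $Je_l=-e_{l+1}$ for $l<d$ and $Je_d=0$, so that $e^{-Jt}e_0=\pi(t)$. Put
\[
B=\Big(\int_0^\infty e^{-t}\pi(t)\pi(t)^\top dt\Big)^{-1},\qquad M_\rho=\diag(1,\rho,\dots,\rho^d).
\]
Integrating the derivative of $e^{-t}\pi\pi^\top$ gives
\begin{equation}\label{riccati}
BJ+J^\top B=Be_0e_0^\top B-B.
\end{equation}

Let $\lam$ be a trial value of $\al$. Let $\chi_0,\chi_1,\dots$ be fair $\{0,1\}$-valued coins, independent of each other and of everything else; they will be averaged out. For a starting index $n$ and $(y,z)\in\R^{d+1}\times\R$, set $x_n=y-ze_0$, $z_n=z$, and for $j\ge n$,
\begin{equation}\label{rec}
\begin{aligned}
x_{j+1}&=e^{J\D_j}(x_j+z_je_0)-z_je^{\lam\D_j}e_0,\\
z_{j+1}&=\chi_{j+1}(\rho/\lam)\,e_0^\top BM_\rho\,x_{j+1},\\
k_{j+1}&=z_je^{\lam\D_j}-z_{j+1}.
\end{aligned}
\end{equation}
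We call the second line the feedback rule. Apart from the coins, the weight $k_j$ depends only on $s_1,\dots,s_j$. For $t\in[s_j,s_{j+1})$ put
\[
y(t)=e^{J(t-s_j)}(x_j+z_je_0),\qquad z(t)=z_je^{\lam(t-s_j)},\qquad H(t)=e_0^\top y(t)-z(t).
\]
Then $\dot y=Jy$ and $\dot z=\lam z$ between visits, and $(y,z)$ jumps by $-k_j(e_0,1)$ at $s_j$. Define
\[
S_n[y,z]=\sum_{j>n}k_jY_{(j)}.
\]

A second sequence, marked by tildes, starts at index $0$ from $(\tilde y,0)$. It follows \eqref{rec} with two changes: $\tilde z_j=0$ for $j<m$, and $\chi_j$ is replaced by $1-\chi_j$ for $j\ge m$. Thus $z_j\tilde z_j=0$, and at most one sequence grows exponentially in any gap. This is why products will need no stronger condition on $a$ than linear statistics. Write $\tilde S[\tilde y]=\sum_{j\ge1}\tilde k_jY_{(j)}$.

\subsubsection*{Estimating functions}
For a trial parameter $\theta'=(\beta',G',\lam,\tau',\sig'^2)$ with $\om'=\tau'^2/\lam^2$, let
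\begin{gather*}
R=Y_{(2)}-S_2[e_0,1],\qquad I=\one\{s_1\le1+L^{-2}\}\exp(LY_{(1)}),\\
Q[y,z;\tilde y]=S_0[y,z]\,\tilde S[\tilde y]-\om'\int_0^\infty H\tilde H\,dt-\sig'^2\sum_{j\ge1}k_j\tilde k_j .
\end{gather*}
Our estimating functions are
\begin{align*}
\psi^\al&=IR, & \psi^\beta&=A^\top\big\{(S_0[e_l,0])_{l=0}^d-A\beta'\big\},\\
\psi^\sig&=Y_{(2)}R-\sig'^2, & \psi^\om&=Q[0,1;e_0]+\om'/(2\lam),
\end{align*}
and, for $0\le l\le l'\le q$,
\[
\psi^G_{ll'}=Q[e_l,0;e_{l'}]-(A\beta')_l(A\beta')_{l'}-G'_{ll'}-\one\{l=l'=0\}\,\om'/(2\lam).
\]
Let $\psi_{i,\infty}(\theta')$ be the vector of these functions for individual $i$, averaged over the coins. Let $\psi_{i,T}(\theta')$ be its observable version, in which terms with $s_j>T$ are deleted and the integral stops at $T$. Put $\Psi_N=N^{-1}\sum_i\psi_{i,T}$, and let $\tes$ be a measurable minimizer of $|\Psi_N|$ over $\Theta$. With $\hat\Gamma_N=\partial_\theta\Psi_N(\tes)$, set
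\begin{equation}\label{sandwich}
\hat V_N=\hat\Gamma_N^{-1}\Big\{\frac1N\sum_i\psi_{i,T}(\tes)^{\otimes2}\Big\}\hat\Gamma_N^{-\top}.
\end{equation}

\subsection{Three lemmas}

The first lemma shows that the weights decay exponentially under every scheme. We allow complex $\lam$, so that Cauchy's formula will later control derivatives. Let $\mathcal U$ be the closed $\rho$-neighbourhood of $[\al_-,\al_+]$ in $\mathbb C$. Put $\G_j=\F_{s_j}\vee\sigma(\chi_l:l<j)$ and, for $\delta>0$,
\[
\Lambda_n=\sup_{t\ge s_n}e^{\delta(t-s_n)}\big(|y(t)|+|z(t)|\big).
\]
Define $\tilde\Lambda_n$ in the same way. Note that $|k_j|\le2\Lambda_ne^{-\delta(s_j-s_n)}$ for $j>n$.

\begin{lem}\label{lem:stab}
For every sufficiently small $\rho$ there is $\delta>0$ such that the following holds uniformly in $\lam\in\mathcal U$.
\begin{enumerate}
\item[(i)] If the sequences involved obey their feedback rules from index $n$ on, then, with $C$ independent of $n$ and $m$,
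\[
E[\Lambda_n^r\mid\G_n]\le C|x_n|^r,\quad E[\tilde\Lambda_n^r\mid\G_n]\le C|\tilde x_n|^r,\quad E[(\Lambda_n\tilde\Lambda_n)^r\mid\G_n]\le C|x_n|^r|\tilde x_n|^r.
\]
\item[(ii)] For fixed $m$ and bounded initial values at index $0$, the variables $\Lambda_0$, $\tilde\Lambda_0$ and $\Lambda_0\tilde\Lambda_0$ are bounded in $L^r$. For the sequence defining $R$, we have $E[(e^{\delta\D_1}\Lambda_2)^r\mid\F_{s_1}]\le C$, and $e^{\delta s_2}\Lambda_2$ is bounded in $L^r$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\al_+<\al_\flat<\al_\sharp<a/r$ and $\rho\le\min\{1,\al_-/2,(\al_\flat-\al_+)/2\}$. Put $u_j=M_\rho x_j$ and $\|u\|^2=u^*Bu$. Since $M_\rho JM_\rho^{-1}=\rho J$, the feedback rule gives $u_{j+1}=F_ju_j$ with
\[
F_j=e^{\rho J\D_j}+\chi_j(\rho/\lam)\big(e^{\rho J\D_j}-e^{\lam\D_j}\Id\big)e_0e_0^\top B .
\]
Let $\mu_j=\D_j^d+\chi_je^{\al_\flat\D_j}$, and define $\tilde F_j,\tilde\mu_j$ with $1-\chi_j$ in place of $\chi_j$. Then
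\begin{equation}\label{mumu}
1\le\mu_j,\ \tilde\mu_j\le\mu_j\tilde\mu_j\le Ce^{\al_\sharp\D_j}.
\end{equation}

We omit the index $j$ for the moment. Let $\lam_0\in[\al_-,\al_+]$ be nearest to $\lam$, and let $g=(e^{\lam_0\D}-1)/\lam_0\ge\D$. As $J$ is nilpotent and $|\lam-\lam_0|\le\rho$,
\[
F=\Id+\rho\big(\D J-\chi g\,e_0e_0^\top B\big)+O(\rho^2\mu),\qquad F-\Id=O(\rho\mu),
\]
with constants independent of $\rho$. For $\|u\|=1$ and any $v$,
\[
\|u+v\|^r\le1+r\operatorname{Re}(u^*Bv)+C(\|v\|^{r\wedge2}+\|v\|^r);
\]
this follows from Taylor's formula if $\|v\|\le1/2$ and is trivial otherwise. Using \eqref{riccati}, we get
\[
\|Fu\|^r\le1+r\rho\ell+C\rho^{r\wedge2}\mu^r,\qquad \ell=-\frac\D2+\Big(\frac\D2-\chi g\Big)|e_0^\top Bu|^2 .
\]
Here $|\ell|\le C\mu$. Since $g\ge\D$, the average of $\ell$ over $\chi$ is at most $-1/2$. The same holds with tildes, and multiplying the two bounds gives
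\[
\|Fu\|^r\|\tilde F\tilde u\|^r\le1+r\rho(\ell+\tilde\ell)+C\rho^{r\wedge2}(\mu\tilde\mu)^r .
\]

Let $u,\tilde u$ be $\G_j$-measurable unit vectors, and let $\Omega$ be any of $\|F_ju\|$, $\|\tilde F_j\tilde u\|$ and their product. By \eqref{gap} and \eqref{mumu}, $E[\Omega^r\mid\G_j]\le1-\rho/4$ for small $\rho$. Since $\Omega\le Ce^{\al_\sharp\D_j}$, we can then choose $\delta>0$ with $r(\al_\sharp+2\delta)<a$, and $\varrho<1$, such that
\begin{equation}\label{contract}
E[(e^{2\delta\D_j}\Omega)^r\mid\G_j]\le\varrho^r .
\end{equation}

From now on constants may depend on $\rho$. We have $\Lambda_n\le C\sum_{j\ge n}v_j$ with $v_j=e^{\delta(s_{j+1}-s_n)}\mu_j\|u_j\|$, and likewise with tildes. Condition backwards, using \eqref{gap} and \eqref{mumu} in the gaps $j$ and $l$, and \eqref{contract} in all other gaps. This gives
\[
E[v_j^r\mid\G_n]^{1/r}\le C\varrho^{j-n}\|u_n\|,\qquad E[(v_j\tilde v_l)^r\mid\G_n]^{1/r}\le C\varrho^{(j\vee l)-n}\|u_n\|\|\tilde u_n\| ,
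\]
and the first bound also holds with tildes. Summation proves (i).

For (ii), only finitely many gaps precede the range covered by (i). In each of them the first sequence grows by a factor of at most $Ce^{\al_\flat\D_j}$. The second has $\tilde z_j=0$ and grows by a factor of at most $C\D_j^d$. So (ii) follows from (i) and \eqref{gap}.
\end{proof}

Next we put the model in state-space form. Let $D=\zeta/\al$, and define the $\R^{d+1}$-valued process $\xi$ by
\[
\xi(0)=A\beta+(b^\top,0)^\top+D(0)e_0,\qquad d\xi=-J^\top\xi\,dt+\sqrt\om\,e_0\,dw .
\]
Since $W(t)=D(0)+\sqrt\om\,w(t)-D(t)$, we have
\[
U=e_0^\top\xi-D,\qquad dD=-\al D\,dt+\sqrt\om\,dw,\qquad ED(0)^2=\om/(2\al).
\]
The variable
\[
\Xi=1+\sup_{t\ge0}e^{-\delta t/4}\big(|\xi(t)|+|D(t)|\big)+\sup_{j\ge1}e^{-\delta j/4}|\ep_{(j)}|
\]
has bounded moments of all orders, and $|Y_{(j)}|\le C\Xi e^{\delta s_j/4}$. Hence all the series of Section \ref{sec:est} converge absolutely.

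\begin{lem}\label{lem:mart}
For $\lam\in[\al_-,\al_+]$ and the sequences used in Section \ref{sec:est},
\begin{equation}\label{first}
E\big[S_n[y,z]\,\big|\,\F_{s_n}\big]=y^\top\xi(s_n)-zD(s_n)-(\lam-\al)E\Big[\int_{s_n}^\infty z(t)D(t)dt\,\Big|\,\F_{s_n}\Big].
\end{equation}
If $(\lam,\om',\sig'^2)=(\al,\om,\sig^2)$, then
\begin{equation}\label{second}
EQ[y,z;\tilde y]=E\big[\{y^\top\xi(0)-zD(0)\}\,\tilde y^\top\xi(0)\big].
\end{equation}
In particular, $E\psi_{i,\infty}(\theta)=0$.
\end{lem}

\begin{proof}
Add the coins to $\F_0$, and for $t\ge s_n$ put
\[
\Phi(t)=\sum_{s_n<s_j\le t}k_jY_{(j)}+y(t)^\top\xi(t)-z(t)D(t).
\]
The jump of $\Phi$ at $s_j$ is $k_j\{Y_{(j)}-U(s_j)\}=k_j\ep_{(j)}$. Integration by parts gives
\begin{equation}\label{ito}
\Phi(t)=\Phi(s_n)+\sqrt\om\int_{s_n}^tH\,dw+\sum_{s_n<s_j\le t}k_j\ep_{(j)}-(\lam-\al)\int_{s_n}^tz(s)D(s)ds .
\end{equation}
The process $H$ is continuous and adapted, and $k_j$ is $\F_{s_j-}$-measurable. So the two middle terms form a local martingale. Both $\Phi$ and the last term are bounded by $C\Xi e^{\delta s_n}\Lambda_n$, which is integrable. The local martingale is therefore a uniformly integrable martingale. Since $\Phi(t)\to S_n[y,z]$ as $t\to\infty$, we obtain \eqref{first}.

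If $\lam=\al$, then
\[
\Phi(t)\tilde\Phi(t)-\om\int_0^tH\tilde H\,ds-\sum_{0<s_j\le t}k_j\tilde k_j\ep_{(j)}^2
\]
is a local martingale bounded by the integrable variable $C\Xi^2\Lambda_0\tilde\Lambda_0$. Also $E[k_j\tilde k_j\ep_{(j)}^2]=\sig^2E[k_j\tilde k_j]$. This proves \eqref{second}.

Finally, at $\lam=\al$, \eqref{first} gives $E[R\mid\F_{s_2}]=\ep_{(2)}$ and $ES_0[e_l,0]=(A\beta)_l$. These identities and \eqref{second} show that every estimating function has mean zero at $\theta$.
\end{proof}

The third lemma shows that no scheme can make the equations for $\al$ and $\om$ degenerate.

\begin{lem}\label{lem:ident}
If $\rho$ is small enough, and then $m$ and $L$ are large enough, the following holds.
\begin{enumerate}
\item[(i)] For the sequence defining $R$ and all $\lam\in[\al_-,\al_+]$, we have $E[I\int_{s_2}^\infty z(t)D(t)dt]\ge c$.
\item[(ii)] For the sequences defining $Q[0,1;e_0]$ and $\lam=\al$, we have $E\int_0^\infty H\tilde H\,dt-1/(2\al)\ge1/(4\al_+)$.
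\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\gamma=E[\int_{s_2}^\infty z(t)e^{-\al(t-s_1)}dt\mid\F_{s_1}]$. On $[s_2,s_3)$ we have $z(t)=e^{\lam(t-s_2)}\ge1$. By Jensen's inequality and \eqref{gap}, this gap contributes between $e^{-\al_+(2+1/a)}$ and $C$ to $\gamma$.

For $j\ge3$, \eqref{contract} and the bound $\|u_3\|\le Ce^{\al_\flat\D_2}$ give $E[\|u_j\|\mid\F_{s_1}]\le C$, with $C$ independent of $\rho$. On the gap $j$ we have $|z(t)|\le C\rho\|u_j\|e^{\al_+\D_j}$ and $t-s_1\ge j-1$. So these gaps contribute at most $C\rho\sum_je^{-\al_-(j-1)}$ in absolute value. We now fix $\rho$ so small that $c\le\gamma\le C$.

For $u\ge0$, the variable $D(s_1+u)-e^{-\al u}D(s_1)$ is centred Gaussian, has bounded variance, and is independent of $\F_{s_1}$. H\"older's inequality and Lemma \ref{lem:stab}(ii) give
\[
E\Big[\int_{s_2}^\infty zD\,dt\,\Big|\,\F_{s_1}\Big]\ge\gamma D(s_1)-C .
\]
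For a suitable constant $C_1$, the right side is at least $1$ when $D(s_1)\ge C_1$, and it is always at least $-C_1(1+|D(s_1)|)$.

Let $\mathcal A=\{\inf_{[1,2]}D\ge C_1\}$, $D^*=\sup_{[1,2]}|D|$ and $\upsilon=L^{-1}\sup_{[1,2]}|\dot U|$. On $\{s_1\le1+L^{-2}\}$ we have $L|U(s_1)-U(1)|\le\upsilon$. This event occurs whenever $\Pi$ jumps in $(1,1+L^{-2}]$. Moreover $\Pi$, $w$ and $\F_0$ are independent, as always for a Poisson process and a Wiener process of the same filtration. Let $E^L$ be expectation under the law with density $e^{LU(1)}/Ee^{LU(1)}$. Integrating out $\ep_{(1)}$, we find
\[
\frac{E[I\int_{s_2}^\infty zD\,dt]}{e^{L^2\sig^2/2}\,Ee^{LU(1)}}\ge\big(1-e^{-a/L^2}\big)E^L[e^{-\upsilon}\one_{\mathcal A}]-C_1E^L[e^{\upsilon}(1+D^*)\one_{\mathcal A^c}].
\]

The change of law shifts the Gaussian process $(\dot U,D)$ by $L$ times its covariance with $U(1)$. On $[1,2]$ this shift is $O(L)$, so the exponential moments of $\upsilon$ are bounded uniformly in $L\ge1$. For $t\in[1,2]$, the shift of $D(t)$ is
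\[
L\,e^{-\al(t-1)}\,\om(1-e^{-\al})/(2\al)\ge cL .
\]
Hence $E^L\one_{\mathcal A^c}\le Ce^{-cL^2}$. For large $L$ the lower bound above is at least $cL^{-2}-CLe^{-cL^2}>0$. Fixing such an $L$ proves (i).

(ii) The process $x(t)=y(t)-z(t)e_0$ is continuous, starts at $-e_0$ and tends to zero. Its coordinates $0$ and $1$ have derivatives $-\al z$ and $-(H+z)$. Integration gives $\int_0^\infty z\,dt=-1/\al$, and then $\int_0^\infty H\,dt=1/\al$, on almost every path.

On $[0,s_m]$ we have $\tilde H=1$, and $|\tilde x_m|\le Cs_m^d$. Lemma \ref{lem:stab} therefore gives
\[
\Big|E\int_0^\infty H\tilde H\,dt-\frac1\al\Big|\le CE[\Lambda_m(1+\tilde\Lambda_m)]\le CE[|x_m|s_m^d]\le CE[\Lambda_0e^{-\delta s_m}s_m^d]\le Ce^{-\delta m/2}.
\]
These constants do not depend on $m$, because the first sequence does not. Taking $m$ large proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm}(1) and (2)}

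Let $\lam\in\mathcal U$. Before averaging over the coins, both $|\psi_{i,T}|$ and $e^{\delta T/2}|\psi_{i,\infty}-\psi_{i,T}|$ are at most
\[
C(1+I)\,\Xi^2\big\{(1+\Lambda_0)(1+\tilde\Lambda_0)+e^{\delta s_2}\Lambda_2\big\}.
\]
Here $\Lambda_0$ and $\tilde\Lambda_0$ are maximized over the finitely many initial values used, and $\Lambda_2$ belongs to $R$. The variables $I$ and $\Xi$ have bounded moments of all orders. By Lemma \ref{lem:stab}, the display is bounded in $L^{p'}$ for every $p'<r$, and averaging over the coins preserves this.

The function $\psi_{i,T}$ is a polynomial of degree at most two in $(\beta',G',\om',\sig'^2)$ whose coefficients are holomorphic in $\lam\ne0$. The preceding bound applies to each coefficient. Cauchy's formula on $\partial\mathcal U$ then gives, for $l=0,1,2$,
\begin{equation}\label{moments}
\Big\|\sup_\Theta|\partial_\theta^l\psi_{i,T}|\Big\|_{L^{p'}}\le C,\qquad \sup_\Theta\|\psi_{i,\infty}-\psi_{i,T}\|_{L^{p'}}\le Ce^{-\delta T/2}.
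\end{equation}
For independent centred real variables and $1\le p\le2$, the inequality of \cite{vBE} states that $E|\sum_i\eta_i|^p\le2\sum_iE|\eta_i|^p$. Apply it to the real and imaginary parts of the coefficients at each $\lam\in\partial\mathcal U$, and use Cauchy's formula again. We obtain
\begin{equation}\label{ulln}
E\sup_\Theta|\partial_\theta^l(\Psi_N-E\Psi_N)|\le CN^{-(1-1/p)},\qquad l=0,1.
\end{equation}

Let $\bar\Psi=N^{-1}\sum_iE\psi_{i,\infty}$. Letting $T\to\infty$ in the bounds for the coefficients shows that those of $\bar\Psi$ are uniformly Lipschitz in $\lam$. Lemmas \ref{lem:mart} and \ref{lem:ident} therefore give
\begin{align*}
|\bar\Psi^\al(\theta')|&\ge c|\lam-\al|,\\
|\bar\Psi^\beta(\theta')|+|\bar\Psi^\sig(\theta')|&\ge c|\beta'-\beta|+|\sig'^2-\sig^2|-C|\lam-\al|,\\
|\bar\Psi^\om(\theta')|&\ge c|\om'-\om|-C\big(|\lam-\al|+|\sig'^2-\sig^2|\big),\\
|\bar\Psi^G(\theta')|&\ge c|G'-G|-C\big(|\lam-\al|+|\beta'-\beta|+|\sig'^2-\sig^2|+|\om'-\om|\big).
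\end{align*}
This system is triangular, so
\begin{equation}\label{sep}
|\bar\Psi(\theta')|\ge c|\theta'-\theta|,\qquad\theta'\in\Theta .
\end{equation}
Since $\bar\Psi(\theta)=0$, the definition of $\tes$ gives $c|\tes-\theta|\le2\sup_\Theta|\Psi_N-\bar\Psi|$. Together with \eqref{moments} and \eqref{ulln}, this proves (1).

For (2), take $2<p'<r$ and $C_0=2/\delta$, so that $e^{-\delta T/2}\le N^{-1}$. Then $\tes-\theta=O_p(N^{-1/2})$. Let $\Gamma_N=E\partial_\theta\Psi_N(\theta)$. For a unit vector $u$ and a small fixed $h>0$, \eqref{moments} and \eqref{sep} give $h|\Gamma_Nu|\ge ch-Ch^2-C/N$. So $\Gamma_N^{-1}$ is bounded for large $N$.

By \eqref{moments} and \eqref{ulln},
\[
\Psi_N(\theta')=\Psi_N(\theta)+\Gamma_N(\theta'-\theta)+o_p(N^{-1/2})
\]
whenever $\theta'-\theta=O_p(N^{-1/2})$. The point $\theta-\Gamma_N^{-1}\Psi_N(\theta)$ lies in $\Theta$ with probability tending to one, and $\Psi_N$ is $o_p(N^{-1/2})$ there. The same is then true at the minimizer $\tes$. Consequently
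\[
\sqrt N(\tes-\theta)=-\Gamma_N^{-1}\frac1{\sqrt N}\sum_i\psi_{i,\infty}(\theta)+o_p(1).
\]
The summands are independent, centred and bounded in $L^{p'}$. Put $\Sigma_N=N^{-1}\sum_i\cov\psi_{i,\infty}(\theta)$ and $V_N=\Gamma_N^{-1}\Sigma_N\Gamma_N^{-\top}$. Lyapunov's theorem, applied along subsequences on which $V_N$ converges, gives the normal approximation. The law of large numbers and \eqref{moments} give $\hat V_N-V_N\to0$ in probability.

It remains to bound the $(\beta,\al)$-block of $V_N$ from below. The functions $\psi^\beta$ and $\psi^\al$ involve no other parameter, so it suffices to treat the same block of $\Sigma_N$. At the true parameter, and up to an additive constant,
\[
h^\top\psi^\beta_{i,\infty}+h_0\psi^\al_{i,\infty}=\sum_j\bar k_jY_{(j)}
\]
with $\F_{s_j-}$-measurable weights $\bar k_j$. The terms of \eqref{ito} are orthogonal. So the variance of this sum is at least $\sig^2\varsigma^2$, where $\varsigma^2=E\sum_j\bar k_j^2$.

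For every sequence, $e^{-Jt}y(t)$ is constant between visits, jumps by $-k_j\pi(s_j)$ and tends to zero. Hence $\sum_j\bar k_j\pi(s_j)=A_ih$. Splitting this sum at index $l$ and taking expectations gives
\[
|A_ih|\le C_l\,\varsigma+Ce^{-\delta l/2}\big(|A_ih|+|h_0|\big).
\]
Also $\|\bar k_2-h_0I\|_{L^2}\le C|A_ih|$, while $\|I\|_{L^2}\ge c$ by Lemma \ref{lem:ident}(i) and the Cauchy-Schwarz inequality. Thus $|h_0|\le C(\varsigma+|A_ih|)$. Choosing $l$ large, we get $|A_ih|+|h_0|\le C\varsigma$. Squaring and averaging over $i$ gives the required lower bound. \qed

\subsection{Proof of Theorem \ref{thm}(3)}

We construct a visiting scheme under one parameter value that almost reproduces the law of the data under another value with Poisson visits. Throughout, $N$ is large, and so is $K\ge\log N$.

\subsubsection*{Step 1: two parameter values}
Choose $\theta_0$ with $\al_0=\al_+$ and all other components interior, and let $\om=\tau_0^2/\al_0^2$. Let $0<\delta_N\le K^{-C_*}$, where the large constant $C_*$ is chosen last. If $\vartheta$ is a coordinate of $\beta$, obtain $\theta_1$ by adding $\delta_N$ to that coordinate. If $\vartheta=\al$, keep $\beta$ and $\sig^2$, and put
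\[
\al_1=\al_0-\delta_N,\qquad\tau_1=\sqrt\om\,\al_1,\qquad G_1=G_0+\frac\om2\Big(\frac1{\al_0}-\frac1{\al_1}\Big)\diag(1,0,\dots,0).
\]
In both cases $\theta_1\in\Theta$.

Suppose first that the visits are Poisson of rate $a$ under both values. Given $n$ visit times, both covariance matrices are at least $\sig_-^2\Id$, and the entries of the means and covariances differ by at most $K^C\delta_N$. The conditional Kullback-Leibler divergence is thus at most $n^2K^C\delta_N^2$. The divergence for the whole sample is at most $NK^C\delta_N^2$. Le Cam's two-point bound,
\begin{equation}\label{lecam}
\mathcal R_{N,T}(\vartheta)\ge\tfrac12\,\delta_N\,(1-\mathrm{TV}),
\end{equation}
where $\mathrm{TV}$ is the total variation distance between the two laws of the data, gives $\mathcal R_{N,T}(\vartheta)\ge K^{-C}N^{-1/2}$.

For the other term in the maximum, take
\[
\delta_N=K^{-C_*}(N\wedge e^{aT})^{-(1-\al_+/a)_+}.
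\]
Fix an individual, write $b=(b^{(0)},\dots,b^{(q)})$, and under either parameter value define
\[
\eta(t)=\big(b^{(1)},\dots,b^{(q)},\ b^{(0)}+D(0)+\sqrt\om\,w(t),\ D(t)-X(t)^\top(\beta-\beta_0)\big)\in\R^{q+2}.
\]
This Gaussian Markov process has three properties.
\begin{itemize}
\item[(a)] $U(t)$ is the same function of $(t,\eta(t))$ under $\theta_0$ and $\theta_1$.
\item[(b)] The first $q+1$ coordinates form a Markov process with the same initial law and transitions under $\theta_0$ and $\theta_1$. This is the reason for the choice of $G_1$ and $\tau_1$.
\item[(c)] The transition kernel $\sP_{s,t}$ under $\theta_1$ multiplies $\eta(s)$ by $\diag(1,\dots,1,e^{-\al_1(t-s)})$ and adds an independent Gaussian vector.
\end{itemize}

\subsubsection*{Step 2: the filter under $\theta_0$}
Under $\theta_0$, let the visits be Poisson of rate $a'=a+1/K$, independent of everything else. A history is a list $((t_1,Y_1),\dots,(t_j,Y_j))$ with $t_j\le T$. Put $t_\circ=t_j$, with $t_\circ=0$ for the empty history. For $t\in[t_\circ,T]$, let $f_t$ be the Gaussian conditional density of $\eta(t)$ given the history, under $\theta_0$.

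Call a history good if $j\le n_*:=\lceil C_1K\rceil$ and $\max_l|Y_l|\le K^{C_1}$. For $C_1$ large, Poisson and Gaussian tail bounds show that a bad history occurs by time $T$ with probability at most $2e^{-2K}$.

For a good history, the mean of $f_t$ has norm at most $K^C$, and the eigenvalues of its covariance lie in $[K^{-C},K^C]$. The upper bounds follow from the Gaussian regression formula and $\cov(Y)\ge\sig_-^2\Id$. For the lower bound, note first that $\cov\eta(t)\ge c\,\Id$. For $t\le1$ this follows from the non-degeneracy of $\eta(0)$. For $t\ge1$, the vector $b$ and the increments of $w$ on $[t-1,t]$ already contribute a fixed positive definite matrix. Next, let $\phi$ be a linear form in $\eta(t)$ and $\mathbf U=(U(t_l))_{l\le j}$. For every $v$ we have $\var\phi\le2\var(\phi-v^\top\mathbf U)+2\|\cov\mathbf U\||v|^2$. Therefore
\[
\var(\phi\mid Y)=\min_v\big\{\var(\phi-v^\top\mathbf U)+\sig^2|v|^2\big\}\ge\frac{\var\phi}{2(1+\|\cov\mathbf U\|/\sig^2)}\ge K^{-C}\var\phi .
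\]

Given the history, the next visit time and the state at that time have the joint density
\[
\varphi_t(\eta)=a'e^{-a'(t-t_\circ)}f_t(\eta).
\]
We now reproduce this density under $\theta_1$.

\subsubsection*{Step 3: the scheme under $\theta_1$}
Fix a good history. Let $\nu=f_{t_\circ}$ if the history is non-empty, and otherwise let $\nu$ be the density of $\eta(0)$ under $\theta_1$. Put $g_t=\nu\sP_{t_\circ,t}$. If visits removed mass at exactly the rate $\varphi_t$, the remaining mass would be
\[
v_t=g_t-\int_{t_\circ}^t\varphi_s\sP_{s,t}\,ds .
\]
This signed density satisfies
\begin{equation}\label{survivor}
e^{a'(t-t_\circ)}v_t=g_t+\int_{t_\circ}^ta'e^{a'(t-s)}\big(g_s\sP_{s,t}-f_s\sP_{s,t}\big)ds .
\end{equation}
The means and covariances of $g_s$ and $f_s$ differ by at most $K^C\delta_N$. By (b), they differ only in the last coordinate, row and column. By (c), the means and covariances of $g_s\sP_{s,t}$ and $f_s\sP_{s,t}$ therefore differ by at most
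\begin{equation}\label{damp}
K^C\delta_N\,e^{-\al_1(t-s)}.
\end{equation}

For $C_*$ large, all these Gaussian densities satisfy bounds of the form obtained in Step 2, with exponents not depending on $C_*$. Choose a ball $\mathbb B=\{|\eta|\le K^{C_2}\}$ outside which each has mass at most $e^{-K^2}$. On $\mathbb B$, their log-densities are $K^C$-Lipschitz in the mean and covariance. Put
\[
t_*=T\wedge a^{-1}\log(NK^2),\qquad\mathcal J=[t_\circ,\ T\wedge(t_\circ+t_*)].
\]
For $t\in\mathcal J$ and $\eta\in\mathbb B$, \eqref{survivor} and \eqref{damp} give
\begin{equation}\label{ratio}
\Big|\frac{e^{a'(t-t_\circ)}v_t(\eta)}{f_t(\eta)}-1\Big|\le K^C\delta_Ne^{(a'-\al_1)_+t_*}\le K^{C}\delta_N(N\wedge e^{aT})^{(1-\al_+/a)_+}\le\frac1{2a'K}.
\end{equation}
The second inequality uses $a'-\al_1\le a-\al_++2/K$ and $t_*\le K$. The third fixes $C_*$.

Define $h_t(\eta)=\varphi_t(\eta)/v_t(\eta)$ if the history is good, $t\in\mathcal J$ and $\eta\in\mathbb B$. Otherwise put $h_t(\eta)=a'$. By \eqref{ratio}, $a\le h_t\le a+2/K$.

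Under $\theta_1$, let visits occur with intensity $h_t(\eta(t))$, computed from the history strictly before $t$. To realize this, take a unit-rate Poisson random measure on $(0,\infty)^2$ with independent $N(0,\sig^2)$ marks. Accept an atom $(t,u)$ as a visit if $u\le h_t(\eta(t))$, and use its mark as the measurement error. The atoms with $u\le a$ form $\Pi$, so the scheme belongs to $\mathcal V(a)$.

\subsubsection*{Step 4: the error in one gap}
On $\mathcal J$ put $\gamma_t=\varphi_t-h_tv_t$. This function vanishes on $\mathbb B$, so $\|\gamma_t\|_{L^1}\le Ce^{-K^2}$. By definition,
\[
v_t=\nu\sP_{t_\circ,t}-\int_{t_\circ}^t(h_sv_s+\gamma_s)\sP_{s,t}\,ds .
\]
Since $h$ is bounded, this linear equation has a unique solution. Let $\sP^h_{s,t}$ be the kernel of $\eta$ killed at rate $h$. Duhamel's formula identifies the solution as
\[
v_t=\nu\sP^h_{t_\circ,t}-\int_{t_\circ}^t\gamma_s\sP^h_{s,t}\,ds .
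\]
If $\eta(t_\circ)$ has density $\nu$, the joint density of the next visit time and state under $\theta_1$ is therefore
\[
\varphi^1_t=h_t\cdot\nu\sP^h_{t_\circ,t}=\varphi_t-\gamma_t+h_t\int_{t_\circ}^t\gamma_s\sP^h_{s,t}\,ds,\qquad t\in\mathcal J .
\]
A path is killed at most once, so
\[
\int_{\mathcal J}\|\varphi^1_t-\varphi_t\|_{L^1}dt\le2\int_{\mathcal J}\|\gamma_t\|_{L^1}dt\le CKe^{-K^2}.
\]

Treat ``no further visit by time $T$'' as a single outcome. If $\mathcal J$ ends at $T$, this is the only remaining outcome. Otherwise $t_*<T$, and the remaining outcomes have probability $e^{-a't_*}\le(NK^2)^{-1}$ under $\theta_0$. In either case, the two laws of the next time and state are within total variation distance
\[
\iota_N=CKe^{-K^2}+(NK^2)^{-1}.
\]
By (a), the same bound holds when the next measurement is included.

\subsubsection*{Step 5: conclusion}
Let $\mathsf m_j^0$ and $\mathsf m_j^1$ be the laws, under the two hypotheses, of the first $j$ observations together with $\eta(t_j)$. Once no further visit occurs by time $T$, we freeze the history and replace the state by a cemetery symbol. Under $\theta_1$ these variables form a Markov chain; call its kernel $\mathsf Q$.

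Under $\mathsf m_j^0$ with $j\ge1$, the conditional density of the state given an unfrozen history is $f_{t_\circ}=\nu$. So Step 4 gives
\[
\mathrm{TV}(\mathsf m_1^1,\mathsf m_1^0)\le\iota_N,\qquad\mathrm{TV}(\mathsf m_j^0\mathsf Q,\mathsf m_{j+1}^0)\le\iota_N+2e^{-2K}.
\]
A Markov kernel does not increase total variation. By induction, $\mathrm{TV}(\mathsf m_j^1,\mathsf m_j^0)\le j(\iota_N+2e^{-2K})$. Under $\theta_0$, the history is frozen by step $n_*+1$ with probability at least $1-2e^{-2K}$. Summing over the individuals and using $N\le e^K$, we find that the laws of the whole data satisfy
\[
\mathrm{TV}\le N(n_*+2)(\iota_N+2e^{-2K})\le C/K .
\]
Now \eqref{lecam} gives $\mathcal R_{N,T}(\vartheta)\ge\delta_N/4$ for large $N$. All schemes used have intensity in $[a,a+2/K]$. \qed

\section{Discussion}

Under unspecified informative visiting, the derivative-tracking parameter decides how accurately the fixed effects can be estimated. For follow-up longer than logarithmic and shorter than polynomial in $N$, the rate $\sqrt N$ is attainable when $a>2\al_+$ and unattainable when $a<2\al_+$. Stronger tracking lowers the visit frequency that is needed.

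The result has limits. At $a=2\al_+$ it gives only the exponent $1/2$. It determines neither the smallest constant in $T\ge C_0\log N$ nor a semiparametric efficiency bound. The instrument $I$ and the tuning constants were chosen to work for every scheme, and may be far from best in practice; we have not studied finite-sample performance. The lower bound relies on the routine visits being unlabelled. Informative dropout, non-polynomial covariates and non-Markov system noise such as fractional Brownian motion are not covered.

\end{document}
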